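# Ricceri's Conjecture and Discontinuous Quasi-Variational Inequalities without Local Compactness

Claude

*Autonomous unpublished manuscript*

We show that Ricceri's conjecture on generalized quasi-variational inequalities with discontinuous operators, in the form stated in Section I, fails in every infinite dimensional metrizable locally convex space, even for a constant operator. It becomes true in every Hausdorff topological vector space when its interior condition on the constraint sets holds locally uniformly, and this condition is needed only up to finitely many directions. For Hausdorff continuous constraints in a separable normed space, we determine exactly which bounded convex sets are admissible as values at fixed points. We also prove that, on a closed convex subset of a Banach space, Lunsford's closedness condition and the Karamardian condition give existence for all lower semicontinuous, convex valued constraints with closed graph if and only if the set is locally compact.

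## I. INTRODUCTION

Let $X$ be a real Hausdorff topological vector space with dual $X^*$, and let $K\subset X$ be nonempty, closed and convex. Throughout, $F:K\to2^{X^*}$ has nonempty convex weak* compact values and $G:K\to2^K$ has nonempty closed convex values. The generalized quasi-variational inequality $GQVI(K,F,G)$ asks for
$$x_0\in G(x_0)\ \text{ and }\ y_0\in F(x_0)\quad\text{with}\quad \langle y_0,x_0-w\rangle\le0\ \text{ for all }w\in G(x_0).$$
When $G\equiv K$ it is the generalized variational inequality $GVI(K,F)$.

Existence does not require $F$ to be continuous. Put $\varphi(x,z)=\min_{y\in F(x)}\langle y,z\rangle$. The following substitutes for continuity were used by Lunsford [15] and by Ricceri [17, 18], respectively.

**(L)** The set $\{(x,w):\varphi(x,x-w)\le0\}$ is closed in $K\times K$.

**(R)** For each $z\in K-K$, the set $\{x\in K:\varphi(x,z)\le0\}$ meets every compact subset of $K$ in a closed set.

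Nor does $K$ have to be compact. Write $\operatorname{Fix}G=\{x:x\in G(x)\}$. We say that the *Karamardian condition* holds with the compact sets $C_1\subset C_2\subset K$ if

- every $G(x)$ meets $C_1$, and
- for each $x\in\operatorname{Fix}G\setminus C_2$ and $y\in F(x)$ there is a $w\in G(x)\cap C_1$ with $\langle y,x-w\rangle>0$.

Cubiotti [2, 3] proved existence under (R) in $\mathbb R^n$. Lunsford [15, Theorem 3.5] combined (L) with the Karamardian condition in separable Banach spaces, but her hypotheses force $K$ to be locally compact. They therefore exclude every infinite dimensional convex body. For such sets the expected result has been the following.

**Conjecture** (Ricceri [18]; see [7]). *Suppose that $F$ satisfies* (R)*, that $G$ is lower semicontinuous with closed graph, that each $G(x)$ has nonempty interior in the affine hull of $K$, and that the Karamardian condition holds with $C_1$ finite dimensional. Then $GQVI(K,F,G)$ has a solution.*

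Partial affirmative answers in normed or Banach spaces were given by Cubiotti and Yen [7] and by Cubiotti [4, 5]; see also [6]. They assume that $G$ is Lipschitz or Hausdorff lower semicontinuous. Kien, Wong and Yao [12] give existence theorems without Hausdorff lower semicontinuity. The conjecture and these results are reported as we recall them, and we have not checked their wording against the originals. None of our proofs depends on them.

In Section III we prove the conjecture, in every Hausdorff topological vector space, under a locally uniform version of its interior condition. We then disprove it as stated, and show that the local compactness in Lunsford's theorem is necessary. We also give a locally convex counterexample in which the coercivity inequality holds at all points outside $C_2$, fixed or not. In Section IV we compare our condition with Hausdorff lower semicontinuity and show that it is sharp for Hausdorff continuous constraints. Section V treats pseudo-monotone operators.

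## II. PRELIMINARIES

We write $\operatorname{aff}K$ for the affine hull of $K$ and $Y$ for the linear span of $K-K$. Since $Y=\bigcup_{t>0}t(K-K)$, condition (R) extends to all $z\in Y$. A polytope is the convex hull of a nonempty finite set. The function $\varphi(x,\cdot)$ is finite, concave and positively homogeneous. Put
$$P(x)=\{w\in K:\varphi(x,x-w)>0\}.$$
Then $P(x)$ is convex, $x\notin P(x)$, and (L) says that $P$ has an open graph in $K\times K$.

A set $A\subset K$ is *thick* if $A+Q$ has nonempty interior in $\operatorname{aff}K$ for some polytope $Q\subset Y$. This is the notion that underlies the compactly epi-Lipschitzian convex sets of [1]. We call $G$ *uniformly thick at $x$* if there are a neighborhood $U$ of $x$ in $K$, a polytope $Q\subset Y$, and a nonempty relatively open set $W\subset\operatorname{aff}K$ such that
$$W\subset G(x')+Q\qquad\text{for all }x'\in U.$$
For $Q=\{0\}$ this is the interior condition of the conjecture, made locally uniform. If $K$ is finite dimensional and all values of $G$ meet one compact set, then $G$ is uniformly thick everywhere, since $Q$ may be taken large.

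We use four classical theorems.

- A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph (Michael [16]).
- A map with closed graph and nonempty convex values from a nonempty compact convex subset of a Banach space into itself has a fixed point (Kakutani–Fan [10]).
- A nonempty closed convex subset of a normed space is a retract of that space (Dugundji [9]).
- The dual of an infinite dimensional normed space contains a weak* null sequence of unit vectors (Josefson–Nissenzweig [8, Chapter XII], applied to the completion).

Kneser's minimax theorem [14], applied to $\langle y,x-w\rangle$, takes the following form.

**Lemma 2.1.** *Let $x\in K$ and let $A\subset K$ be nonempty and convex. Then $A\cap P(x)=\emptyset$ if and only if some $y\in F(x)$ satisfies $\langle y,x-w\rangle\le0$ for all $w\in A$.*

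The next lemma is a variant of the selection arguments in [19, 2, 15].

**Lemma 2.2.** *Let $D$ be a nonempty compact convex subset of a Banach space. Let $H:D\to2^D$ have nonempty closed convex values, with $\operatorname{Fix}H$ closed. Let $\Pi(x)\subset D$ be convex sets such that $x\notin\Pi(x)$ and $\Pi$ has an open graph in $D\times D$. Suppose that either*

(i) *$H$ has a closed graph and is lower semicontinuous on a relatively open set $O\supset\operatorname{Fix}H$, or*

(ii) *$H$ is lower semicontinuous on $O=D$.*

*Then there is an $x\in\operatorname{Fix}H$ with $H(x)\cap\Pi(x)=\emptyset$.*

*Proof.* Suppose not. For each $x\in\operatorname{Fix}H$, Michael's theorem gives a continuous selection $h$ of $H$ on $O$ with $h(x)\in\Pi(x)$. Then $h(x')\in\Pi(x')$ for $x'$ near $x$. Hence $\operatorname{Fix}H$ is covered by open sets $O_1,\dots,O_m$ carrying continuous selections $h_i$ of $H\cap\Pi$.

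Put $O_0=D\setminus\operatorname{Fix}H$, and take a partition of unity $\beta_0,\dots,\beta_m$ with $\operatorname{supp}\beta_i\subset O_i$. Let $H_0=H$ in case (i), and let $H_0$ be a continuous selection of $H$ in case (ii). The map
$$M(x)=\beta_0(x)H_0(x)+\sum_{i=1}^m\beta_i(x)h_i(x)\subset H(x)$$
has a closed graph and nonempty convex values, so it has a fixed point $x$. Since $x\in\operatorname{Fix}H$, we have $\beta_0(x)=0$. Thus $x\in\Pi(x)$, a contradiction. ∎

Uniform thickness allows the approximating points in the definition of lower semicontinuity to be taken from a prescribed polytope.

**Lemma 2.3.** *Suppose $0\in K$ and $G$ is lower semicontinuous and uniformly thick at $\bar x$. Then there are an open neighborhood $U$ of $\bar x$ in $K$ and a polytope $Q\subset Y$ with the following property. Given $x\in U$, $w\in G(x)$ and $\theta\in(0,1)$, there are neighborhoods $U'$ of $x$ in $K$ and $V'$ of $0$ in $Y$ such that*
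$$G(x')\cap\big((1-\theta)w+v+\theta Q\big)\ne\emptyset\qquad\text{for all }x'\in U',\ v\in V'.$$

*Proof.* Here $\operatorname{aff}K=Y$. After translating and enlarging the polytope in the definition, we have $Q=-Q$ and $V\subset G(x')+Q$ for all $x'\in U$, where $V$ is a neighborhood of $0$ in $Y$ and $U$ is open.

Choose a balanced $V'$ with $V'+V'\subset\theta V$. Choose $U'\subset U$ so that, for each $x'\in U'$, the set $G(x')$ contains a point $w'\in w+V'$. For $v\in V'$,
$$(1-\theta)w+v=(1-\theta)w'+\big[v-(1-\theta)(w'-w)\big]\in(1-\theta)G(x')+\theta V\subset G(x')+\theta Q.$$
Since $Q=-Q$, the lemma follows. ∎

## III. MAIN RESULTS

We begin with the corrected form of the conjecture. Under the first alternative in (iii), $X$ need not be complete, metrizable or locally convex. The use of translated test points in Step 1 goes back to Ricceri [17].

**Theorem 3.1.** *Let $G$ be lower semicontinuous, and assume the following:*

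(i) *Either $G$ has a closed graph and is uniformly thick at each of its fixed points, or $\operatorname{Fix}G$ is closed and $G$ is uniformly thick at each point of $K$.*

(ii) *The Karamardian condition holds with $C_1\subset C_2$.*

(iii) *Either $C_1$ is finite dimensional and $F$ satisfies* (L) *or* (R)*, or $X$ is a Banach space and $F$ satisfies* (L)*.*

*Then $GQVI(K,F,G)$ has a solution with $x_0\in C_2$.*

*Proof.* Let $C$ be the closed convex hull of $C_1$. By (iii) it is a compact subset of $K$. After a translation we may assume $0\in C$. Suppose there is no solution in $C_2$. By Lemma 2.1 and (ii),
$$G(x)\cap P(x)\neq\emptyset\qquad\text{for }x\in\operatorname{Fix}G\cap C_2,\tag{3.1}$$
$$G(x)\cap C\cap P(x)\ne\emptyset\qquad\text{for }x\in\operatorname{Fix}G\setminus C_2.\tag{3.2}$$

**Step 1.** We claim that there is a finite dimensional subspace $S\subset Y$ such that
$$G(x)\cap P(x)\cap(x+S)\ne\emptyset\qquad\text{for all }x\in\operatorname{Fix}G\cap C_2.\tag{3.3}$$

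Fix such an $x$. Take $w$ from (3.1) and $Q$ from Lemma 2.3. For a given $\theta$, apply that lemma with $v=x'-x$. For all $x'$ near $x$ we obtain $q\in Q$ with
$$u=(1-\theta)w+(x'-x)+\theta q\in G(x').$$
Note that $x'-u$ lies in the polytope $Z=x-w+\theta(w-Q)$.

If $\theta$ is small and $x'\in C_2$ is near $x$, then $u\in P(x')$. Under (L) this holds because $(x',u)$ is near $(x,w)$. Under (R), use
$$\varphi\big(x,x-w+\theta(w-q)\big)\ge\varphi(x,x-w)+\theta\varphi(x,w-q)$$
to choose $\theta$ so that $\varphi(x,\cdot)>0$ at the vertices of $Z$. By (R) the same holds for $\varphi(x',\cdot)$ when $x'\in C_2$ is near $x$. By concavity, $\varphi(x',\cdot)>0$ on all of $Z$.

Finitely many of these neighborhoods cover the compact set $\operatorname{Fix}G\cap C_2$. The span $S$ of the corresponding polytopes $Z$ satisfies (3.3).

**Step 2.** We construct a compact convex set $D$. Give $S$ a norm, and choose $\rho>0$ so that $|s|<\rho$ on the compact set $(C_2-C)\cap S$. Put
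$$D_0=K\cap\big(C+\{s\in S:|s|\le\rho\}\big).$$
Let $E=\operatorname{Fix}G$ under the first alternative in (i), and $E=K$ under the second. Cover the compact set $E\cap D_0$ by finitely many open sets $U_j$ from Lemma 2.3, with polytopes $Q_j$.

Choose a finite dimensional subspace $T\subset Y$ with $S\cap T=\{0\}$ and all $Q_j\subset S\oplus T$, and give $T$ a norm. For $\delta>0$ put
$$N_\delta=\{s+t:s\in S,\ t\in T,\ |s|\le\rho,\ |t|\le\delta\},\qquad D_\delta=K\cap(C+N_\delta).$$
As $\delta\downarrow0$, the compact sets $D_\delta$ decrease to $D_0$. Likewise the compact sets $(C_2-C)\cap\{s+t\in N_\delta:|s|=\rho\}$ decrease to the empty set. We may therefore fix $\delta>0$ so that, with $N=N_\delta$ and $D=D_\delta$,
$$E\cap D\subset\bigcup_jU_j,\qquad\text{and}\qquad |s|<\rho\ \text{ whenever }s+t\in N\cap(C_2-C).\tag{3.4}$$

**Step 3.** We verify the hypotheses of Lemma 2.2 for $H(x)=G(x)\cap D$ and $\Pi(x)=P(x)\cap D$. The set $D$ is compact and convex. By (iii) it is finite dimensional or lies in a Banach space. The values of $H$ are nonempty because $C\subset D$.

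Let $x\in D\cap U_j$, $w\in H(x)$ and $c\in G(x)\cap C$. For $\lambda\in(0,1)$,
$$w_\lambda=(1-\lambda)w+\lambda c\in G(x)\cap\big(C+(1-\lambda)N\big).$$
For small $\theta$ we have $\theta Q_j\subset\lambda N$. Since $C$ and $N$ are convex and contain $0$, it follows that
$$(1-\theta)w_\lambda+\theta Q_j\subset C+N.$$
By Lemma 2.3, $H(x')$ meets the set on the left for all $x'\in D$ near $x$. That set lies in any prescribed neighborhood of $w$ if $\lambda$, and then $\theta$, are small. So $H$ is lower semicontinuous on $O=D\cap\bigcup_jU_j$. By (3.4), one of the two cases of Lemma 2.2 applies.

Under (L), $\Pi$ has an open graph. Otherwise (R) holds and $D$ lies in a finite dimensional subspace $Y_0\subset Y$. If $w\in\Pi(x)$, then $\varphi(x,\cdot)>0$ on a polytope which is a neighborhood of $x-w$ in $Y_0$. Applying (R) at its vertices shows that $\varphi(x',\cdot)>0$ on this polytope for $x'\in D$ near $x$. So $\Pi$ again has an open graph.

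**Step 4.** Lemma 2.2 gives $x\in D\cap\operatorname{Fix}G$ with $G(x)\cap D\cap P(x)=\emptyset$. By (3.2), $x\in C_2$. Write $x=c+s+t$ with $c\in C$ and $s+t\in N$. By (3.4), $|s|<\rho$.

Take $u$ in the set (3.3). Since $u-x\in S$, the point $x+\tau(u-x)$ lies in $G(x)\cap D\cap P(x)$ for small $\tau>0$. This is a contradiction. ∎

We now show that uniformity cannot be omitted. The counterexample uses a half-space which excludes $x$, and whose normal tends weak* to zero as $x\to0$. Moving along an infinite polygonal path to avoid fixed points is an idea of Klee [13]. Here the path lies in the dual space.

**Lemma 3.2.** *Let $X$ be normed and $0\in K$. Suppose $f_n\in X^*$ and $k_n\in K$ satisfy*
$$\|f_n\|\le1,\qquad\|k_n\|\le M,\qquad\langle f_n,k_n\rangle\le-c_0<0,$$
*and that $\langle f_n,w\rangle\to0$ for each $w\in K$. Then there are $c>0$ and a norm continuous map $b:K\setminus\{0\}\to X^*$ such that*

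(a) *$\langle b(x),x\rangle>0$ for each $x$;*

(b) *for each $x$ there is an $n$ with $\langle b(x),k_n\rangle\le-c$;*

(c) *for each $m$, the distance from $b(x)$ to $\operatorname{co}\{f_n:n\ge m\}$ tends to $0$ as $x\to0$.*

*In particular, $\langle b(x),w\rangle\to0$ as $x\to0$, for each $w\in K$.*

*Proof.* Put $\eta=c_0/(4M)\le1/4$ and $c=\eta c_0/4$. Passing to a subsequence, assume $|\langle f_{n+1},k_n\rangle|\le2c$. Define a path on $[1,\infty)$ by
$$f(n+s)=(1-s)f_n+sf_{n+1},\qquad0\le s\le1.$$
If $1-s\ge\eta$, then $\langle f(n+s),k_n\rangle\le-\eta c_0+2c=-2c$. If $1-s<\eta$, then $\langle f(n+s),k_{n+1}\rangle\le\eta M-\tfrac34c_0\le-2c$.

Let $\varepsilon(x)=\min\{\|x\|,c/M\}$. The path $f(t)$ is bounded and tends to zero pointwise on $K$. Hence $K\setminus\{0\}$ is covered by relatively open sets $O_i$, with numbers $t_i\ge1$ and unit functionals $g_i$, such that for $x\in O_i$,
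$$t_i>1/\|x\|,\qquad\langle g_i,x\rangle>\tfrac12\|x\|,\qquad|\langle f(t),x\rangle|<\tfrac12\varepsilon(x)\|x\|\ \text{ for all }t\ge t_i.$$
Take a locally finite partition of unity $(\beta_i)$ subordinate to this cover, and put
$$\sigma(x)=\sum_i\beta_i(x)t_i,\qquad b(x)=f(\sigma(x))+\varepsilon(x)\sum_i\beta_i(x)g_i.$$
For each $x$ there is an $i$ with $\beta_i(x)>0$ and $t_i\le\sigma(x)$. This gives (a), and also $\sigma(x)>1/\|x\|$, which implies (c). Property (b) follows from the first paragraph, because $\varepsilon(x)M\le c$. ∎

**Theorem 3.3.** *Let $x_0\in K$, and assume one of the following:*

(i) *$X$ is normed, and $K$ is infinite dimensional with nonempty interior in $\operatorname{aff}K$.*

(ii) *$X$ is normed, and $K$ is separable and contains a bounded set which is not totally bounded.*

(iii) *$K=X$ is a metrizable locally convex space which is not normable.*

*Then there is a lower semicontinuous $G:K\to2^K$ with closed graph such that $G(x_0)=K$ and $\operatorname{Fix}G=\{x_0\}$. Each $G(x)$ with $x\ne x_0$ is the intersection of $K$ with a closed half-space having $x_0$ in its interior.*

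*For this $G$ and every $F$, the Karamardian condition holds with $C_1=C_2=\{x_0\}$, yet $GQVI(K,F,G)$ has no solution unless $x_0$ solves $GVI(K,F)$.*

*Proof.* Assume $x_0=0$. In each case we will find $b:K\setminus\{0\}\to X^*$ such that $\langle b(x),w\rangle$ is jointly continuous and $\langle b(x),x\rangle>0$. We then put
$$G(0)=K,\qquad G(x)=\{w\in K:\langle b(x),2w-x\rangle\le0\}\quad(x\ne0).\tag{3.5}$$
The complement of the graph is open, $0\in G(x)$ for all $x$, and $\operatorname{Fix}G=\{0\}$.

If $x\ne0$, $w\in G(x)$ and $\theta\in(0,1)$, then $(1-\theta)w$ satisfies the inequality in (3.5) strictly. It therefore lies in $G(x')$ for $x'$ near $x$. So only lower semicontinuity at $0$ will remain to be checked.

**Cases (i) and (ii).** We first verify the hypotheses of Lemma 3.2.

In case (i), $K$ contains a closed ball of $Y$ with some center $p$ and radius $r$. Take a weak* null sequence of unit vectors $f_n\in Y^*$, extended to $X$ with norm one. Choose unit vectors $v_n\in Y$ with $\langle f_n,v_n\rangle\ge1/2$, and put $k_n=p-rv_n$. Then $\langle f_n,k_n\rangle\le-r/4$ for large $n$.

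In case (ii), let $Z\subset K$ be bounded but not totally bounded. There is a $c_0>0$ such that $Z$ does not lie within distance $c_0$ of any finite dimensional subspace. Let $(d_n)$ be dense in $K$. The Hahn–Banach theorem gives $k_n\in Z$ and unit functionals $f_n$ which vanish at $d_1,\dots,d_n$ and satisfy $\langle f_n,k_n\rangle\le-c_0$. These functionals tend to zero on $K$.

Now take $b$ from Lemma 3.2. Given $w\in K$ and $x\ne0$, choose $k_n$ as in (b), and put
$$\alpha=\max\{\langle b(x),w\rangle,0\},\qquad\theta=\frac{\alpha}{\alpha+c},\qquad w_x=(1-\theta)w+\theta k_n.$$
Then $\langle b(x),w_x\rangle\le0$, so $w_x\in G(x)$. As $x\to0$ we have $\theta\to0$, and hence $w_x\to w$.

**Case (iii).** Let $d$ be a compatible metric, and let the seminorms $p_1\le p_2\le\cdots$ define the topology. Let $X_n^*$ consist of the functionals bounded on $\{p_n\le1\}$. These subspaces increase to $X^*$. None equals $X^*$, since a weakly bounded neighborhood of $0$ would make $X$ normable. After discarding some seminorms we can choose $f_n\in X_{n+1}^*\setminus X_n^*$. The polygonal path $f(t)$ through the $f_n$ then satisfies $f(t)\notin X_n^*$ for $t\ge n$.

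A locally finite partition of unity on $X\setminus\{0\}$ gives a map $g(x)=\sum_i\beta_i(x)g_i$, with $g_i\in X^*$, such that $\langle g(x),x\rangle>0$. Locally $g$ takes its values in a single $X_n^*$. A second partition of unity, used as in Lemma 3.2, gives a continuous $\sigma\ge1$ with
$$\sigma(x)\ge1/d(x,0),\qquad g(x)\in X^*_{\lfloor\sigma(x)\rfloor}.$$
Put
$$b(x)=g(x)+\frac{\langle g(x),x\rangle}{1+|\langle f(\sigma(x)),x\rangle|}\,f(\sigma(x)).$$
Locally this is a finite combination of fixed functionals with continuous coefficients. Moreover $\langle b(x),x\rangle>0$ and $b(x)\notin X^*_{\lfloor\sigma(x)\rfloor}$.

Thus, given $m$ and $\epsilon>0$, the functional $b(x)$ is unbounded on $\{p_m<\epsilon\}$ for all $x\ne0$ near $0$. For such $x$, the set $G(x)$ meets every translate of $\{p_m<\epsilon\}$. So $G$ is lower semicontinuous at $0$.

The last assertion of the theorem follows from $\operatorname{Fix}G=\{x_0\}$ and $G(x_0)=K$. ∎

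**Corollary 3.4.** *The conjecture holds in a metrizable locally convex space if and only if the space is finite dimensional. In a normed space it fails, with $F$ constant and single valued, on every infinite dimensional $K$ with nonempty interior in $\operatorname{aff}K$.*

*Proof.* In finite dimensions uniform thickness is automatic, and Theorem 3.1 applies. Otherwise use case (i) or (iii) of Theorem 3.3. Each $G(x)$ is a neighborhood of $x_0$ in $K$, so it has nonempty interior in $\operatorname{aff}K$. Take $F\equiv\{y\}$, where $\langle y,x_0-w\rangle>0$ for some $w\in K$. ∎

One might try to save the conjecture by requiring the coercivity inequality at every point outside $C_2$. In general locally convex spaces this is not enough.

**Example 3.5.** Let $(\cdot,\cdot)$ be the inner product of $\ell^2$, and put $\|x\|_0=(\sum_k4^{-k}x_k^2)^{1/2}$. Let $K=X$ be $\ell^2$ with the topology generated by $\|\cdot\|_0$ together with the weak topology of $\ell^2$. On the unit ball $C_2$ of $\ell^2$ this is just the weak topology, so $C_2$ is compact in $X$.

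Let $e$ be a unit vector of $\ell^2$, $F(x)=\{(x-e,\cdot)\}$ and $C_1=\{0\}$. Then (R) holds, and
$$(x-e,\,x-0)>0\qquad\text{for every }x\notin C_2.$$

Take $b$ and $G$ from Theorem 3.3(i) for the normed space $X_0=(\ell^2,\|\cdot\|_0)$, with $x_0=0$. In the finer topology of $X$, the graph of $G$ is still closed and its values still have interior points. The proof of lower semicontinuity at $x\ne0$ is unchanged.

Every neighborhood in $X$ of a point $w$ contains a set $w+\{v\in L:\|v\|_0<\epsilon\}$, where $L$ is a subspace of finite codimension. Let $\pi$ be a bounded projection of $X_0$ onto the closure of $L$ in $X_0$. Since $I-\pi$ has finite rank, $\|b(x)\circ(I-\pi)\|\to0$ as $x\to0$, where norms of functionals refer to $X_0$.

By Lemma 3.2(b), $\|b(x)\|$ is bounded away from zero. Hence so is the norm of $b(x)$ restricted to $L$, for $x$ near $0$. Since $\langle b(x),w\rangle\to0$, for such $x$ there is a $v\in L$ with $\|v\|_0<\epsilon$ and $\langle b(x),w+v\rangle\le0$. So $G$ is lower semicontinuous at $0$.

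The only fixed point is $0$, while $G(0)=X$ and $0\notin F(0)$. Hence there is no solution. ∎

We can now determine the exact range of Lunsford's theorem. The implication (a) ⇒ (b) below is essentially [15, Theorem 3.5]. The new part is the converse.

**Theorem 3.6.** *Let $X$ be a Banach space. The following are equivalent:*

(a) *$K$ is locally compact.*

(b) *$GQVI(K,F,G)$ has a solution whenever $F$ satisfies* (L)*, $G$ is lower semicontinuous with closed graph, and the Karamardian condition holds.*

(c) *Statement* (b) *holds when $F$ is constant and single valued and $C_1=C_2$ is one point.*

*Proof.* (a) ⇒ (b). Let $B$ be a closed ball with $C_2$ in its interior. The set $D=K\cap B$ is compact, because a homothety carries it onto a closed subset of a compact neighborhood in $K$. Each $G(x)$ is convex and meets the interior of $B$, so $G(\cdot)\cap D$ is lower semicontinuous.

Lemmas 2.2 and 2.1 give $x\in G(x)\cap D$ and $y\in F(x)$ with $\langle y,x-w\rangle\le0$ for $w\in G(x)\cap D$. By the Karamardian condition, $x\in C_2$. Hence $x$ is interior to $B$, and the inequality extends to all of $G(x)$ by convexity.

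(b) ⇒ (c) is clear.

(c) ⇒ (a). If $K$ is not locally compact, it contains a bounded sequence with no Cauchy subsequence. The closed convex hull $K_0$ of this sequence satisfies Theorem 3.3(ii). Choose $x_0\in K_0$, let $G_0$ be the map given by that theorem, and let $r:K\to K_0$ be a retraction.

Then $G=G_0\circ r$ is lower semicontinuous with closed graph, and all its values contain $x_0$. Also $\operatorname{Fix}G=\{x_0\}$ and $G(x_0)=K_0$. A constant $F$, chosen as in Corollary 3.4 with $w\in K_0$, contradicts (c). ∎

## IV. COMPARISON OF CONTINUITY CONDITIONS

In this section $X$ is normed. We compare the following conditions on $G$ at a point $x\in K$.

1. $G(x)$ has nonempty interior in $\operatorname{aff}K$.
2. $G(x)$ is thick.
3. $G$ is uniformly thick at $x$.
4. $G$ is Hausdorff lower semicontinuous at $x$, that is, $\sup_{w\in G(x)}d(w,G(x'))\to0$ as $x'\to x$.

The conjecture uses (1), and the results of [4, 5] use (1) together with (4). Clearly each of (1) and (3) implies (2). By Theorems 3.1 and 3.3, condition (1) at every point does not imply (3), even when $G$ is lower semicontinuous with closed graph. Part (i) below adapts the cancellation argument by which (4) is usually exploited.

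**Theorem 4.1.**

(i) *Conditions* (2) *and* (4) *together imply* (3)*.*

(ii) *If $X$ is a Banach space and $K$ is thick, then* (R) *implies* (L)*.*

*Proof.* Assume $0\in K$, and let $B$ be the closed unit ball of $Y$.

(i) Suppose $p+2rB\subset G(x)+Q$ with $r>0$. For $x'$ near $x$ we have $G(x)\subset G(x')+rB$. The set $A=G(x')+Q-p$ is closed and convex, and $2rB\subset A+rB$. Hence $\sup_Af\ge r$ for every unit $f\in Y^*$. By separation, $rB\subset A$.

(ii) Let $K+Q$ have interior points in $Y$. Choose a polytope in $K$ which contains $0$ and whose span contains $Q$, and let $k$ be in its relative interior. For large $t$ we have $Q\subset t(K-k)$, so $K+Q\subset(1+t)K-tk$. Thus $K$ contains a ball of $Y$. Since $K$ is closed, $Y$ is closed.

Suppose $(x_n,w_n)\to(x,w)$ with $w\in P(x)$ and $w_n\notin P(x_n)$. Choose $y_n\in F(x_n)$ with $\langle y_n,x_n-w_n\rangle\le0$, and put $z=x-w$. Since $F(x)$ is bounded, $\varphi(x,\cdot)>0$ on some ball $z+\epsilon B$. By (R), each $v$ in this ball satisfies $\langle y_n,v\rangle>0$ for all large $n$.

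Baire's theorem gives an $m$ and a ball $v_0+rB\subset z+\epsilon B$ on which $y_n\ge0$ for all $n\ge m$. Hence $\langle y_n,v_0\rangle\ge r\|y_n\|_{Y^*}$ for $n\ge m$. Also $\langle y_n,2z-v_0\rangle>0$ for large $n$. Adding these inequalities gives
$$\langle y_n,z\rangle>\tfrac r2\|y_n\|_{Y^*}.$$
Since $x_n-w_n\to z$ in $Y$, this contradicts the choice of $y_n$. ∎

Theorems 3.1 and 4.1 give the following result. In it the values of $G$ need not have interior points, and either completeness of $X$ or finite dimensionality of $C_1$ may be dropped.

**Corollary 4.2.** *Let $F$ satisfy* (L) *or* (R)*. Let $G$ be Hausdorff lower semicontinuous with thick values, and let $\operatorname{Fix}G$ be closed. Suppose the Karamardian condition holds, and that $C_1$ is finite dimensional or $X$ is complete. Then $GQVI(K,F,G)$ has a solution.*

Thickness cannot be weakened, even for a single set and with Hausdorff continuous constraints.

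**Theorem 4.3.** *Let $K=X$ be a separable normed space, and let $A\subset X$ be bounded, closed and convex, with more than one point. The following are equivalent:*

(a) *$A$ is thick.*

(b) *$GQVI(X,F,G)$ has a solution whenever $F$ satisfies* (L) *or* (R)*, $G$ is continuous for the Hausdorff distance, $G(x)=A$ at each fixed point $x$, and the Karamardian condition holds with $C_1$ finite dimensional.*

*Proof.* (a) ⇒ (b). Such a $G$ is lower semicontinuous with closed graph. By Theorem 4.1(i) it is uniformly thick at its fixed points, so Theorem 3.1 applies.

(b) ⇒ (a). Suppose $A$ is not thick, and assume $0\in A$. Let $(d_n)$ be dense in $X$, and put $Q_n=\operatorname{co}\{\pm d_1,\dots,\pm d_n\}$. The closed convex set $A+Q_n$ omits a point of norm less than $1/n$. By separation there is a unit functional $f_n$ with
$$\sup_Af_n+\sup_{Q_n}f_n<1/n.$$
Both terms are nonnegative. So $f_n$ tends weak* to zero and $\sup_Af_n\to0$.

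Choose unit vectors $k_n$ with $\langle f_n,k_n\rangle\le-1/2$, and take $b$ and $c$ from Lemma 3.2. The function $s(x)=\sup_Ab(x)\ge0$ is continuous because $A$ is bounded. By Lemma 3.2(c) it tends to $0$ as $x\to0$. Put $r(x)=\|x\|+s(x)/c$, $G(0)=A$, and
$$G(x)=\{w:d(w,A)\le r(x),\ \langle b(x),2w-x\rangle\le0\}\qquad(x\ne0).$$

For $a\in A$ and $k_n$ as in Lemma 3.2(b), we have $a+(s(x)/c)k_n\in G(x)$. So the Hausdorff distance between $G(x)$ and $A$ is at most $r(x)$, and $G$ is Hausdorff continuous at $0$.

Near a point $x\ne0$ the values of $G$ are uniformly bounded, $r$ and $b$ are continuous, and $r(x)$ and $\langle b(x),x\rangle$ are positive. Also $d((1-\theta)w,A)\le(1-\theta)d(w,A)$. Hence, for each $\theta\in(0,1)$,
$$(1-\theta)G(x')\subset G(x'')\qquad\text{for all }x',x''\text{ near }x.$$
Thus $G$ is Hausdorff continuous at $x$.

Every $G(x)$ contains $0$, and $\operatorname{Fix}G=\{0\}$. So the Karamardian condition holds with $C_1=C_2=\{0\}$. If $F\equiv\{y\}$ with $\langle y,a\rangle<0$ for some $a\in A$, there is no solution. ∎

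## V. APPLICATIONS TO PSEUDO-MONOTONE OPERATORS

Let $X$ be a Banach space. Recall that $F$ is *pseudo-monotone* if, whenever $x_n\to x$ weakly in $K$, $y_n\in F(x_n)$ and $\limsup_n\langle y_n,x_n-x\rangle\le0$, we have
$$\varphi(x,x-w)\le\liminf_n\langle y_n,x_n-w\rangle\qquad\text{for all }w\in K.$$
It is *sequentially bounded* if $\bigcup_nF(x_n)$ is bounded for every norm convergent sequence $(x_n)$ in $K$. By [15, Lemma 5.1], these two properties together imply (L).

The next theorem is a counterpart of [15, Theorem 5.3] for moving constraints. Kanzow and Steck [11, Theorem 4.4] obtain existence for bounded single valued pseudo-monotone operators from weak compactness, together with continuity of $G$ along weakly convergent sequences. Here the Karamardian condition is assumed instead, and only norm convergent sequences enter the continuity assumptions on the constraints. The map $G$ may have values with empty interior and need not be Hausdorff lower semicontinuous.

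**Theorem 5.1.** *Let $X$ be a Banach space and $0\le k\le l$. For $1\le i\le l$, let $p_i:K\to X^*$ be norm-to-weak\* continuous and let $m_i:K\to\mathbb R$ be continuous. Put*
$$G(x)=\{w\in K:\langle p_i(x),w\rangle=m_i(x)\ (i\le k),\quad\langle p_i(x),w\rangle\le m_i(x)\ (k<i\le l)\}.$$
*Assume the following:*

(i) *$F$ is pseudo-monotone and sequentially bounded.*

(ii) *For each $x$, the functionals $p_1(x),\dots,p_k(x)$ are linearly independent, and some $w\in G(x)\cap\operatorname{int}K$ satisfies all the inequality constraints strictly.*

(iii) *The Karamardian condition holds.*

*Then $GQVI(K,F,G)$ has a solution.*

*Proof.* By the uniform boundedness principle, $\langle p_i(x),w\rangle$ is jointly continuous. So $G$ has a closed graph.

Fix $x$ and a point $w$ as in (ii). Choose $e_1,\dots,e_k\in X$ with $\langle p_i(x),e_j\rangle=\delta_{ij}$ for $i,j\le k$. For $(x',w')$ near $(x,w)$, the matrix $(\langle p_i(x'),e_j\rangle)$ is near the identity. Hence there is a unique $q$ in the span of the $e_j$ such that $w'-q$ satisfies the equality constraints at $x'$.

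Moreover $q\to0$ as $(x',w')\to(x,w)$. So for $(x',w')$ near $(x,w)$ we have
$$w'-q\in G(x'),\qquad q\in\operatorname{co}\{0,\pm e_1,\dots,\pm e_k\}.$$
This proves that $G$ is uniformly thick at $x$. It also proves lower semicontinuity at $x$, because the points $w$ described in (ii) are dense in $G(x)$ by convexity. Since $F$ satisfies (L), Theorem 3.1 applies. ∎

Lower semicontinuity and a closed graph alone would not suffice here. Let $K$ be the closed unit ball of an infinite dimensional Hilbert space, and let $F(x)=\{x-a\}$ with $a\ne0$. This operator is Lipschitz and strongly monotone. For the map $G$ of Theorem 3.3 with $x_0=0$, every value contains a half-ball and the Karamardian condition holds, yet there is no solution.
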